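\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\mult}{mult}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cc}{\mathcal{C}}

\title[Positive coefficients in hyperbolic programming]{Positive coefficients and local minimizers in hyperbolic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naldi and Plaumann showed that a solution of a hyperbolic program, if it has multiplicity $m$, locally minimizes the objective function on the algebraic set of all points of multiplicity at least $m$. We prove this in a few lines from the fact that a polynomial with positive coefficients has no positive root. The proof gives an explicit neighborhood, depending only on $m$, and needs neither convexity nor the continuity of eigenvalues. It also yields their result on points of maximal multiplicity.
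\end{abstract}

\maketitle

\section*{Introduction}

Exact algorithms for semidefinite programming gain much from replacing the feasible set, which is described by inequalities, with algebraic sets of matrices of bounded rank. Two geometric facts allow this. Henrion, Naldi and Safey El Din proved that a non-empty spectrahedron contains a whole connected component of the rank locus that corresponds to its smallest rank \cite[Thm.~2]{HNS}. Naldi proved that an optimal matrix of rank $r$ is a local minimizer among all matrices of rank at most $r$ in the pencil, semidefinite or not \cite[Thm.~5]{N}.

In \emph{hyperbolic programming}, the determinant is replaced by a hyperbolic polynomial $f$, the semidefinite cone by the hyperbolicity cone $\Lambda_+$, and the corank of a matrix by the \emph{multiplicity} of a point. Naldi and Plaumann extended both facts to this setting \cite[Prop.~6 and Thm.~10]{NP} and based their symbolic algorithms on them. All four proofs proceed by contradiction and follow the ordered eigenvalues along a path or a sequence of infeasible points. The two results on minimizers also involve three cases, according to the position of a connected component relative to the cone.

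We give short direct proofs of the two results of \cite{NP}, namely the reduction to local minimizers (Theorem~\ref{thm:main}) and the statement on maximal multiplicity (Proposition~\ref{prop:max}). The idea is to follow coefficients rather than roots. On the set $\Gamma_m$ of points of multiplicity at least $m$, the quotient $f(te+x)/t^m$ is a polynomial in $t$. At a point of $\Lambda_+$ of multiplicity $m$, all its coefficients are positive. They remain positive at nearby points of $\Gamma_m$, so the quotient has no positive root there, and these points lie in $\Lambda_+$. The continuous dependence of roots on coefficients, on which the earlier proofs rest, is thus not needed, and neither are the paths, limits and case distinctions.

The sign conditions that we use (Lemma~\ref{lem:signs}) are known. The description of $\Lambda_+$ by nonnegative coefficients, an easy case of Descartes' rule of signs, is in Renegar's paper \cite[Prop.~18 and Thm.~20]{R}. The strict inequalities at a point of multiplicity $m$ are stated by Louren\c{c}o, Roshchina and Saunderson \cite[Lemma~3.1]{LRS}. They use them to describe a face of $\Lambda_+$ inside its linear span \cite[Prop.~3.3]{LRS}, and this is the closest argument to ours that we know of. In \cite{NP}, the same coefficients supply equations for $\Gamma_m$ and a feasibility test for computed points. What we add is the observation that their signs, read on all of $\Gamma_m$, already prove both results. Everything we use is proved below.

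Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:mult} contains the sign lemma and the result on maximal multiplicity. In Section~\ref{sec:HP} we prove the main theorem, which depends only on the lemma, and compare our proof with the original one on an example.

\section{Preliminaries}\label{sec:prelim}

A homogeneous polynomial $f\in\RR[x_1,\dots,x_n]$ of degree $d\geq 1$ is \emph{hyperbolic} with respect to $e\in\RR^n$ if $f(e)\neq0$ and, for each $a\in\RR^n$, all roots of $t\mapsto f(te-a)$ are real. We fix such a pair and scale $f$ so that $f(e)=1$. The roots $\lambda_1(a)\leq\dots\leq\lambda_d(a)$ are the \emph{eigenvalues} of $a$, and the \emph{hyperbolicity cone} is
\[
\Lambda_+=\{a\in\RR^n : \lambda_1(a)\geq0\}.
\]
By homogeneity, $f(te+a)=(-1)^df(-te-a)$, and therefore
\begin{equation}\label{eq:char}
f(te+a)=\prod_{i=1}^d\bigl(t+\lambda_i(a)\bigr)=\sum_{k=0}^d c_k(a)\,t^k .
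\end{equation}
Expanding the left-hand side shows that the coefficients $c_0,\dots,c_d$ are polynomials in $a$, with $c_d=1$.

As in \cite{NP}, a prime denotes intersection with the affine hyperplane $L_e=\{x\in\RR^n : e^Tx=1\}$. For instance, $\Lambda_+'=\Lambda_+\cap L_e$.

\section{Multiplicities}\label{sec:mult}

The \emph{multiplicity} $\mult(a)$ of $a\in\RR^n$ is the number of indices $i$ with $\lambda_i(a)=0$, that is, the order of vanishing of \eqref{eq:char} at $t=0$. For $0\leq m\leq d$, put
\begin{align*}
\Gamma_m&=\{a : \mult(a)\geq m\}=\{a : c_k(a)=0 \text{ for } 0\leq k<m\},\\
U_m&=\{a : c_k(a)>0 \text{ for } m\leq k\leq d\}.
\end{align*}
The set $U_m$ is open in $\RR^n$, because the $c_k$ are polynomials.

\begin{lemma}[cf.\ \cite{LRS,R}]\label{lem:signs}
Let $a\in\RR^n$ and $0\leq m\leq d$.
\begin{enumerate}
\item If $a\in\Lambda_+$ and $\mult(a)=m$, then $a\in\Gamma_m\cap U_m$.
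\item If $c_k(a)\geq0$ for all $k$, then $a\in\Lambda_+$. In particular, $\Gamma_m\cap U_m\subset\Lambda_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The polynomial \eqref{eq:char} is $t^m$ times a product of $d-m$ factors $t+\lambda$ with $\lambda>0$. Multiplying out gives positive coefficients for $t^m,\dots,t^d$.

(2) For $t>0$ we have $f(te+a)\geq t^d>0$. So none of the roots $-\lambda_i(a)$ of \eqref{eq:char} is positive.
\end{proof}

The two parts together give $\Lambda_+=\{a : c_k(a)\geq 0\text{ for all }k\}$, so $\Lambda_+$ is closed. (Since $\lambda_1(a+\varepsilon e)=\lambda_1(a)+\varepsilon$, it is then the closure of $\{a:\lambda_1(a)>0\}$, which is how it is introduced in \cite{NP}.) We can now locate the feasible points of maximal multiplicity.

\begin{proposition}[{\cite[Prop.~6]{NP}}]\label{prop:max}
Let $m$ be the largest multiplicity of a point of $\Lambda_+'$. If a connected component $\cc$ of $\Gamma_m'$ meets $\Lambda_+$, then $\cc\subset\Lambda_+$ and $\cc\cap\Gamma_{m+1}=\emptyset$.
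\end{proposition}

\begin{proof}
By maximality, all points of $\cc\cap\Lambda_+$ have multiplicity exactly $m$. Lemma~\ref{lem:signs} therefore gives $\cc\cap\Lambda_+=\cc\cap U_m$. This non-empty set is both closed and open in $\cc$, so it is all of $\cc$. Both claims follow.
\end{proof}

\section{Hyperbolic programming}\label{sec:HP}

A linear form $\ell\colon\RR^n\to\RR$ determines the \emph{hyperbolic program}
\begin{equation}\label{eq:HP}
\boxed{\;\ell^*=\inf\,\{\ell(x) : x\in\Lambda_+'\}\;}
\end{equation}
We call $x^*\in S$ a \emph{local minimizer} of $\ell$ on $S\subset\RR^n$ if it minimizes $\ell$ on $S\cap U$ for some open set $U\subset\RR^n$ containing $x^*$. The main theorem of \cite{NP} reads as follows. (The statement there has $f$ in place of $\ell$ in the conclusion. Its proof shows that this is a misprint.)

\begin{theorem}[{\cite[Thm.~10]{NP}}]\label{thm:main}
Suppose that the infimum in \eqref{eq:HP} is attained at $x^*\in\Lambda_+'$, and put $m=\mult(x^*)$. Then $x^*$ is a local minimizer of $\ell$ on $\Gamma_m'$.
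\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signs}(1), the point $x^*$ lies in $\Gamma'_m$ and in the open set $U_m$. By Lemma~\ref{lem:signs}(2), every $x\in\Gamma_m'\cap U_m$ lies in $\Lambda_+'$, and hence satisfies $\ell(x)\geq\ell(x^*)$.
\end{proof}

If $\ell$ is not constant on $L_e$, it has no local minimizer on $\Gamma_0'=L_e$, and the theorem forces $m\geq1$. An attained infimum $\ell^*$ is then the smallest value of $\ell$ at a feasible local minimizer on one of the algebraic sets $\Gamma_1',\dots,\Gamma_d'$. This is the reduction behind the algorithm of \cite{NP}.

\begin{remark}
The neighborhood $U_m$ is the same for all objective functions and all solutions of multiplicity $m$. It is the interior of Renegar's $m$-th derivative cone (see \cite[Sec.~2.2]{LRS}), although we did not need this. Nor did we use any property of $L_e$ or $\ell$: the proofs apply to an arbitrary subset of $\RR^n$ and an arbitrary real function.

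They also apply to any affine pencil $A(x)$ of real symmetric $d\times d$ matrices, strictly feasible or not. Take for $f$ the determinant and for $e$ the identity matrix, and replace $\Lambda'_+$, $\Gamma'_m$ and $U_m$ by $A^{-1}(\Lambda_+)$, $A^{-1}(\Gamma_m)$ and $A^{-1}(U_m)$. This gives the two results from \cite{HNS,N} quoted in the introduction.
\end{remark}

\subsection{An example}

A linear program is enough to show how $U_m$ selects the feasible part of $\Gamma'_m$ near a solution, and how this relates to the original proof.

\begin{example}[Tetrahedron]
Let $f=x_1x_2x_3x_4$ and $e=(1,1,1,1)$, so that the eigenvalues of a point are its coordinates. Then $\Lambda_+'$ is a tetrahedron, and $\Gamma_2'$ is the connected union of the six lines through its edges. On the line $x(s)=(0,0,s,1-s)$ we have
\[
f(te+x(s))=t^2\bigl(t^2+t+s(1-s)\bigr),
\]
so $U_2$ cuts out the open edge $0<s<1$. The midpoint $x^*=x(\frac12)$ has multiplicity $2$ and solves \eqref{eq:HP} for $\ell=x_1+x_2$. It minimizes $\ell$ on $\Gamma_2'\cap U_2$, the union of the six open edges, although $\ell$ is unbounded below on $\Gamma_2'$.

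Here the component of $\Gamma_2'$ through $x^*$ leaves $\Lambda_+$. Moreover, $x^*$ is the limit, as $\varepsilon\to0^+$, of the infeasible zeros $(0,-\varepsilon,\frac12,\frac12+\varepsilon)\in L_e$ of $f$. The proof of \cite[Thm.~10]{NP} excludes this combination by inferring from it that infeasible points of $\Gamma_m'$ accumulate at $x^*$. The example shows that this inference fails. The slip can be repaired, because the limit argument that follows it shows, by continuity of $\lambda_{m+1}$, that such points never accumulate at $x^*$, and this suffices. Lemma~\ref{lem:signs} reaches the same conclusion from the identity \eqref{eq:char} alone. \hfill$\blacksquare$
\end{example}

\end{document}
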